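# On the price of near-convexity in Gaussian denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex penalties and Lipschitz constraints make a denoiser stable, but both are observed to cost accuracy. We ask how far they must be relaxed to compete with an arbitrary estimator, and show that multiplying a convex penalized least squares estimator by a constant $L>1$ is enough. In every dimension, each estimator at noise level $\sigma L/(L-1)$ is matched at every signal by such a scaled convex estimator at noise level $\sigma$. The factor $L/(L-1)$ is optimal, even among all $L$-Lipschitz maps. At equal noise levels, the worst ratio to the minimax risk over star-shaped signal sets lies between
$$P_-(L)=2L^2\log\frac{L}{L-1}-2L\qquad\text{and}\qquad P_+(L)=2L\log\frac{L}{L-1}-1,$$
which differ by at most $1/L$. The same bounds hold for the denoising loss of diffusion models over all data distributions with finite variance. Without scaling, the worst minimax ratio is of the order of the dimension.

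## 1. Introduction

Denoising is a basic problem in statistics and a building block of image reconstruction and generative modeling. Least squares with a convex penalty is a standard method for it. The estimator is unique and 1-Lipschitz, but it is biased by shrinkage. [1] has shown that convex penalties can fall short of the Bayes risk for product priors, and [2] has studied this gap under rotationally invariant designs. A common remedy is a weakly convex penalty, whose concavity is small enough to keep the whole objective convex; MCP [3] is an example. Another is to multiply the convex estimator by a factor larger than one, as [4] has done for the elastic net and [5] for LASSO.

The same issue arises for learned denoisers. [6] and [7] have imposed Lipschitz constraints to make plug-and-play algorithms converge. [8] has dropped the 1-Lipschitz constraint because of its cost in accuracy, and [9] has found that learned weakly convex penalties outperform convex ones.

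These works lead to a general question. *Does a fixed amount of non-convexity, or a fixed Lipschitz constant, suffice for near-optimal denoising, whatever the dimension and the structure of the signal? If so, what is the price?*

To our knowledge, this question has been open. [10] and [11] have shown that a posterior mean is a penalized least squares estimator. However, its Lipschitz constant is the largest posterior variance in any direction divided by $\sigma^2$, which is unbounded over priors. Constrained least squares can miss the minimax rate even on convex sets [12]. [13] and [14] have attained the minimax rate on convex and star-shaped sets, but with discontinuous estimators built from packings.

In this article, we answer the question with explicit, dimension-free constants. Our comparisons hold signal by signal against any given estimator, so they also preserve adaptivity. We determine exactly the increase in noise level that compensates for a Lipschitz constant $L$. At the original noise level, we determine the price up to an additive $1/L$. It is $2\log\{1/(L-1)\}+O(1)$ as $L\downarrow1$ and $1+\Theta(1/L)$ as $L\to\infty$. The results are statistical, and we do not claim that the penalties can be evaluated efficiently.

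The main construction is one step of the variational scheme of [15], started from the law of the data. We need the transport map of this step to be a contraction. This is a relative of Caffarelli's theorem [16] and of the Hessian estimates in [17], and we prove it by adapting the entropic argument of [18].

Section 2 gives the setting and some preliminary facts. Section 3 proves the upper bounds. Section 4 gives examples that prove the lower bounds. Section 5 states conclusions and remaining questions.

## 2. Convex estimators with scaling

### 2.1. Denoising problem and scaled convex estimators

We observe $y=\theta+\sigma z$, where $\theta\in\mathbb R^n$ is unknown, $\sigma>0$ is known, and $z$ has the standard Gaussian law $\gamma$. An estimator is any measurable map $\delta:\mathbb R^n\to\mathbb R^n$.

For a proper lower semicontinuous convex function $g$, let
$$\operatorname{prox}_g(y)=\arg\min_u\left\{\tfrac12\|y-u\|^2+g(u)\right\}.$$
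For $L\ge1$, we define
$$\mathcal C_L=\{L\operatorname{prox}_g: g\text{ as above}\},\qquad \kappa=1-1/L .$$
The substitution $v=Lu$ shows that $L\operatorname{prox}_g(y)$ minimizes
$$\tfrac12\|y-v\|^2+Lg(v/L)-\tfrac\kappa2\|v\|^2 .$$
Thus $\mathcal C_L$ is also the class of least squares estimators with a $\kappa$-weakly convex penalty, meaning one that becomes convex when $\kappa\|v\|^2/2$ is added. The whole objective is still strongly convex.

We use two results of [19]. First,
$$y-\operatorname{prox}_h(y)=\operatorname{prox}_{h^*}(y),\tag{1}$$
where $h^*$ is the convex conjugate. Second, proximal maps are exactly the 1-Lipschitz gradients of convex functions.

Hence $\mathcal C_L$ consists of the $L$-Lipschitz gradients of convex functions. It is convex, closed under locally uniform limits, and contains the constant maps and the identity. It is also preserved by a change of origin or of units.

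### 2.2. Definition of risks and reduction to finite priors

The risk of $\delta$ is $R_\sigma(\delta,\theta)=\mathbb E\|\delta(\theta+\sigma z)-\theta\|^2$. For a set $\Theta$ and a prior $\pi$, we define
$$R^*_\sigma(\Theta)=\inf_\delta\sup_{\theta\in\Theta}R_\sigma(\delta,\theta),\qquad B^*_\sigma(\pi)=\inf_\delta\int R_\sigma(\delta,\theta)\,d\pi(\theta).$$
We write $R^L_\sigma(\Theta)$ and $B^L_\sigma(\pi)$ when the infima are restricted to $\mathcal C_L$.

A set is star-shaped if it contains the segments from some fixed center to all of its points. Convex sets and cones are examples. These include sets of low-rank tensors, and the output vectors of a neural network with an unconstrained linear last layer.

The next lemma is a standard minimax argument.

**Lemma 1.** *Let $b:\mathbb R^n\to[0,\infty]$. Suppose that $B^L_\sigma(\pi)\le\int b\,d\pi$ for every finitely supported prior $\pi$. Then some $f\in\mathcal C_L$ satisfies $R_\sigma(f,\theta)\le b(\theta)$ for all $\theta$.*

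*Proof.* If $f\in\mathcal C_L$ and $R_\sigma(f,\theta)\le c<\infty$, then $\|f(\theta)-\theta\|\le\sqrt c+L\sigma\sqrt n$. By the Arzelà–Ascoli theorem and Fatou's lemma, the set
$$A(\theta,c)=\{f\in\mathcal C_L:R_\sigma(f,\theta)\le c\}$$
is compact under locally uniform convergence.

Let $S$ be a finite set on which $b$ is finite, and put
$$U=\{v\in\mathbb R^S: v\ge R_\sigma(f,\cdot)\text{ on }S\text{ for some }f\in\mathcal C_L\}.$$
This set is convex because the risk is convex in $f$. It is closed by the compactness above.

If $b|_S\notin U$, a hyperplane strictly separates $b|_S$ from $U$. Since $U$ is closed under increasing coordinates, its normal can be taken to be a probability vector $\pi$. Then $\int b\,d\pi<B_\sigma^L(\pi)$, a contradiction.

The compact sets $A(\theta,b(\theta))$ with $b(\theta)<\infty$ therefore have the finite intersection property, and so they have a common element. ∎

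### 2.3. Some facts on Gaussian mixtures

Let $\theta$ have a finitely supported prior $\pi$ and be independent of $z$. Put $M=\mathbb E\|\theta\|^2$. For $r>0$, let $u_r=r\theta+z$ and let $\mu_r$ be its law. Let $I(r)$ be the mutual information between $\theta$ and $u_r$, and put
$$D_r(u)=\mathbb E[\theta\mid u_r=u],\qquad m(r)=\mathbb E\|D_r(u_r)-\theta\|^2=B^*_{1/r}(\pi).$$

We write $H$ for differential entropy, $W_2$ for the quadratic Wasserstein distance, and $\mathrm{KL}(\nu)$ for the relative entropy of $\nu$ with respect to $\gamma$. Thus
$$\mathrm{KL}(\nu)=H(\gamma)-H(\nu)+\tfrac12\left(\int\|u\|^2d\nu-n\right).\tag{2}$$

**Lemma 2.** *We have $\mu_1=e^\chi\gamma$ with $\chi$ convex and Lipschitz. For $0<\kappa<1$,*
$$I(1)-I(\kappa)=\int_\kappa^1r\,m(r)\,dr,\tag{3}$$
$$\mathrm{KL}(\mu_\kappa)=\kappa^2M/2-I(\kappa),\tag{4}$$
$$W_2^2(\mu_1,\mu_\kappa)\le(1-\kappa)\int_\kappa^1\{M-m(r)\}\,dr.\tag{5}$$

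*Proof.* The function $\chi(y)=\log\int e^{\langle y,\theta\rangle-\|\theta\|^2/2}d\pi(\theta)$ is convex, and its gradient $D_1$ is bounded.

Equation (3) is the identity $dI/d(r^2)=m/2$ of [20]. Equation (4) follows from (2) and $I(r)=H(\mu_r)-H(\gamma)$.

For a smooth compactly supported function $\zeta$,
$$\frac d{dr}\mathbb E\zeta(u_r)=\mathbb E\langle\nabla\zeta(u_r),\theta\rangle=\mathbb E\langle\nabla\zeta(u_r),D_r(u_r)\rangle .$$
So $\mu_r$ solves the continuity equation with the bounded Lipschitz velocity field $D_r$. The Benamou–Brenier inequality [21] gives
$$W_2^2(\mu_1,\mu_\kappa)\le(1-\kappa)\int_\kappa^1\mathbb E\|D_r(u_r)\|^2dr .$$
Since $\mathbb E\|D_r(u_r)\|^2=M-m(r)$, this is (5). ∎

## 3. Replacing an arbitrary estimator

Throughout this section, $L>1$.

### 3.1. An explicit replacement

We begin with a deterministic inequality. The construction is a rescaling of a resolvent, a familiar operation for monotone operators [22, Chapter 23]. [23] has used a related rescaling to study whether one penalty can reproduce posterior means at two noise levels.

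**Property 1.** *Let $D=\nabla\Psi$ for a differentiable convex function $\Psi$ on $\mathbb R^n$. Put*
$$h(u)=\kappa(1-\kappa)\Psi(u/\kappa),\qquad f(y)=L\{y-\operatorname{prox}_h(y)\}.$$
*Then $f\in\mathcal C_L$, and for all $\theta,e\in\mathbb R^n$,*
$$\|f(\theta+\kappa e)-\theta\|\le\|D(\theta+e)-\theta\|.$$

*Proof.* By (1), $f\in\mathcal C_L$. Let $y=\theta+\kappa e$, $T=\operatorname{prox}_h(y)$, $x=f(y)$ and $d=D(\theta+e)$.

The optimality condition $y-T=(1-\kappa)D(T/\kappa)$ gives $x=D(T/\kappa)$. Since $T=y-(1-\kappa)x$, we have
$$T/\kappa-(\theta+e)=\frac{1-\kappa}{\kappa}(\theta-x).$$
Monotonicity of $D$ now gives $\langle x-d,\theta-x\rangle\ge0$. Therefore $\|d-\theta\|^2\ge\|d-x\|^2+\|x-\theta\|^2$. ∎

**Theorem 1.** *For every estimator $\delta$ and every $\sigma>0$, there is $f\in\mathcal C_L$ such that*
$$R_\sigma(f,\theta)\le R_{\sigma L/(L-1)}(\delta,\theta)\qquad\text{for all }\theta\in\mathbb R^n.$$

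*Proof.* Let $s=\sigma/\kappa$ and let $\pi$ be finitely supported. The posterior mean at noise level $s$ is the gradient of the convex function
$$\Psi(v)=s^2\log\int e^{(\langle v,\theta\rangle-\|\theta\|^2/2)/s^2}d\pi(\theta).$$
Property 1 with $e=sz$ gives
$$B^L_\sigma(\pi)\le B^*_s(\pi)\le\int R_s(\delta,\theta)\,d\pi(\theta).$$
Lemma 1 completes the proof. ∎

On a star-shaped set, Theorem 1 bounds the ratio to the minimax risk by $\kappa^{-2}$. The true order as $\kappa\to0$ is logarithmic, and proving this requires a different penalty.

### 3.2. A self-consistent penalty

We look for a convex function $h$ whose proximal map sends the law of the data to a Gaussian measure tilted by $h$ itself.

**Lemma 3.** *Let $\mu=e^\chi\gamma$ be a probability measure with $\chi$ convex and $\ell$-Lipschitz, and let $\beta>0$. There is a convex Lipschitz function $h$ such that $\operatorname{prox}_h$ maps $\mu$ to the probability measure $\nu\propto e^{\beta h}\gamma$.*

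*Proof.* Fix $0<\varepsilon<1$ and put $\rho=\sqrt{1-\varepsilon}$. Let $K(y,\cdot)$ be the law of $\rho y+\sqrt\varepsilon z$, and write $K\zeta(y)=\int\zeta(u)K(y,du)$. The measure $\gamma(dy)K(y,du)$ is symmetric in $(y,u)$.

Suppose that $\zeta$ is convex and Lipschitz. Then $\log Ke^\zeta$ is convex by Hölder's inequality. Also $-\log Ke^{-\zeta}$ is convex, by Prékopa's theorem that marginals of log-concave functions are log-concave. Neither operation increases the Lipschitz constant.

Put $\Lambda=\ell/\beta$. Let $\mathcal H$ be the set of convex $\Lambda$-Lipschitz functions that vanish at the origin. It is convex, and compact under locally uniform convergence. For $h\in\mathcal H$, define
$$\tilde h=-\log Ke^{-h/\varepsilon},\qquad \Gamma h=\frac{\log Ke^{\chi+\tilde h}-\log Ke^{\chi+\tilde h}(0)}{\beta+1/\varepsilon}.$$
The function $\Gamma h$ is convex, and its Lipschitz constant is at most
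$$\frac{\ell+\Lambda/\varepsilon}{\beta+1/\varepsilon}=\Lambda.$$
So $\Gamma$ maps $\mathcal H$ into itself. It is continuous by dominated convergence. By the Schauder–Tychonoff theorem, it has a fixed point $h_\varepsilon$.

Consider the probability kernel
$$q_\varepsilon(y,du)=e^{\tilde h_\varepsilon(y)-h_\varepsilon(u)/\varepsilon}K(y,du).$$
Symmetry and the fixed point equation give
$$\int\mu(dy)\,q_\varepsilon(y,du)=e^{-h_\varepsilon(u)/\varepsilon}\,(Ke^{\chi+\tilde h_\varepsilon})(u)\,\gamma(du)\ \propto\ e^{\beta h_\varepsilon(u)}\gamma(du).\tag{6}$$
Take a sequence $\varepsilon\to0$ along which $h_\varepsilon\to h\in\mathcal H$. By dominated convergence, the probability measure in (6) converges to $\nu$.

For fixed $y$, the density of $q_\varepsilon(y,\cdot)$ is proportional to $e^{-V/\varepsilon}$, where
$$V(u)=h_\varepsilon(u)+\tfrac12\|u-\rho y\|^2.$$
The function $V$ is 1-strongly convex, with minimizer $v_\varepsilon=\operatorname{prox}_{h_\varepsilon}(\rho y)$. Strong convexity and integration by parts give
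$$\int\|u-v_\varepsilon\|^2q_\varepsilon(y,du)\le\int\langle\nabla V(u),u-v_\varepsilon\rangle\, q_\varepsilon(y,du)=n\varepsilon .$$
Moreover, $\|v_\varepsilon-\rho y\|\le\Lambda$, and every limit point of $v_\varepsilon$ minimizes $h(u)+\|u-y\|^2/2$. Thus $q_\varepsilon(y,\cdot)$ converges weakly to the point mass at $\operatorname{prox}_h(y)$.

By bounded convergence, the left side of (6) converges weakly to the image of $\mu$ under $\operatorname{prox}_h$. This image is therefore $\nu$. ∎

### 3.3. Risk under the self-consistent penalty

We define
$$w(r)=L(2r-\kappa),\qquad\kappa\le r\le1 .$$
This is a probability density. The next theorem compares one scaled convex estimator with a family of arbitrary estimators, each used at its own noise level.

**Theorem 2.** *Let $\sigma>0$, and let $\delta_r$, $\kappa\le r\le1$, be a jointly measurable family of estimators. There is $f\in\mathcal C_L$ such that*
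$$R_\sigma(f,\theta)\le\int_\kappa^1w(r)\,R_{\sigma/r}(\delta_r,\theta)\,dr\qquad\text{for all }\theta\in\mathbb R^n.$$

*Proof.* We may take $\sigma=1$. For every finitely supported $\pi$, we have $m(r)\le\int R_{1/r}(\delta_r,\theta)\,d\pi$. By Lemma 1, it is therefore enough to prove
$$B^L_1(\pi)\le\int_\kappa^1w(r)\,m(r)\,dr.\tag{7}$$

Apply Lemma 3 with $\mu=\mu_1$ and $\beta=L-1$. Write $T=\operatorname{prox}_h$ and $F=y-T(y)$, where $y=\theta+z$. By (1), the estimator $LF$ belongs to $\mathcal C_L$.

As [5] does for LASSO, we expand the risk in the scaling factor and then use Stein's formula. In our case, the useful form of the expansion is
$$\mathbb E\|LF-\theta\|^2=L\left\{\mathbb E\|F-\theta\|^2+\beta\,\mathbb E\|F\|^2-\kappa M\right\}.\tag{8}$$

We bound the first term by the Jacobian argument used for Gaussian transport inequalities [24]. Let $p$ and $q$ be the Lebesgue densities of $\mu_1$ and $\nu$. The map $T$ is the gradient of a convex function and sends $\mu_1$ to $\nu$. The change of variables theorem of [25] therefore gives
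$$p(y)=q(T(y))\det\nabla T(y)\quad\text{almost everywhere}.$$
Both $\log p$ and $\log q$ have at most quadratic growth, so we may take logarithms and expectations. This yields
$$\mathbb E\log\det\nabla T(y)=H(\nu)-H(\mu_1).$$

Since $T$ is Lipschitz, Stein's formula [26] gives $\mathbb E\langle T(y),z\rangle=\mathbb E\operatorname{tr}\nabla T(y)$. The matrix $\nabla T$ is symmetric and positive definite almost everywhere, so $\operatorname{tr}\nabla T\ge n+\log\det\nabla T$. Using (2) and $H(\mu_1)=H(\gamma)+I(1)$, we obtain
$$\mathbb E\langle T(y),z\rangle\ge\frac n2+\frac12\mathbb E\|T(y)\|^2-\mathrm{KL}(\nu)-I(1).$$
Because $F-\theta=z-T(y)$, this is
$$\mathbb E\|F-\theta\|^2\le2\,\mathrm{KL}(\nu)+2I(1).\tag{9}$$

We next compare $\nu$ with $\mu_\kappa$. Couple $u\sim\mu_\kappa$ optimally with $y\sim\mu_1$. By the definition of the proximal map,
$$h(T(y))+\tfrac12\|F\|^2\le h(u)+\tfrac12\|y-u\|^2 .$$
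Since $\nu\propto e^{\beta h}\gamma$, nonnegativity of the relative entropy of $\mu_\kappa$ with respect to $\nu$ gives
$$\mathrm{KL}(\nu)-\beta\int h\,d\nu\le\mathrm{KL}(\mu_\kappa)-\beta\int h\,d\mu_\kappa .$$
Take expectations in the first inequality, multiply by $\beta$, and add the second. Since $T(y)\sim\nu$, the terms in $h$ cancel. Hence
$$2\,\mathrm{KL}(\nu)+\beta\,\mathbb E\|F\|^2\le2\,\mathrm{KL}(\mu_\kappa)+\beta\,W_2^2(\mu_1,\mu_\kappa).\tag{10}$$

Finally, we insert (9) and (10) into (8), and use (4), (5) and $\beta(1-\kappa)=\kappa$:
$$\mathbb E\|LF-\theta\|^2\le L\left\{2I(1)-2I(\kappa)+\kappa^2M+\kappa\int_\kappa^1\{M-m(r)\}dr-\kappa M\right\}.$$
The coefficient of $M$ is $\kappa^2+\kappa(1-\kappa)-\kappa=0$. By (3), the remaining terms equal $L\int_\kappa^1(2r-\kappa)m(r)\,dr$. This proves (7). ∎

### 3.4. Price at the original noise level

Direct integration gives $\int_\kappa^1w(r)r^{-2}dr=P_+(L)$, the constant defined in the abstract.

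**Theorem 3.** *Let $\sigma>0$.*

*(a) For every estimator $\delta$, there is $f\in\mathcal C_L$ such that*
$$R_\sigma(f,\theta)\le P_+(L)\sup_{\kappa\le r\le1}R_\sigma(\delta,r\theta)\qquad\text{for all }\theta\in\mathbb R^n.$$

*(b) Every star-shaped set $\Theta$ satisfies $R^L_\sigma(\Theta)\le P_+(L)\,R^*_\sigma(\Theta)$.*

*(c) Every prior $\pi$ with finite second moment satisfies*
$$\int_\sigma^\infty B^L_s(\pi)\frac{ds}{s^3}\le P_+(L)\int_\sigma^\infty B^*_s(\pi)\frac{ds}{s^3}.$$

*Proof.* For (a), apply Theorem 2 to $\delta_r(y)=\delta(ry)/r$, for which
$$R_{\sigma/r}(\delta_r,\theta)=r^{-2}R_\sigma(\delta,r\theta).$$

For (b), move the center of $\Theta$ to the origin. Then $r\theta\in\Theta$ for $\theta\in\Theta$ and $0\le r\le1$. In (a), take the supremum over $\Theta$ and the infimum over $\delta$.

For (c), note that $s\mapsto B_s^L(\pi)$ is measurable, being an infimum of continuous functions. Apply Theorem 2 at noise level $s$, with $\delta_r$ the posterior mean at noise level $s/r$. Integration over $\pi$ gives
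$$B^L_s(\pi)\le\int_\kappa^1w(r)B^*_{s/r}(\pi)\,dr.$$
The claim follows from Tonelli's theorem and
$$\int_\sigma^\infty B^*_{s/r}(\pi)\frac{ds}{s^3}=r^{-2}\int_{\sigma/r}^\infty B^*_s(\pi)\frac{ds}{s^3}\le r^{-2}\int_\sigma^\infty B^*_s(\pi)\frac{ds}{s^3}.\qquad∎$$

Three consequences are worth noting.

- The estimator in (a) works for all sets that are star-shaped about the origin at once. If $\delta$ adapts to a family of such sets, then so does $f$.

- The integral in (c) is the denoising term of the variational bound for diffusion models [27]. Restricting each denoiser to $\mathcal C_L$ increases its optimal value by a factor $1+O(1/L)$ as $L\to\infty$. No smoothness of the data distribution is assumed.

- The replacement is robust even when $\delta$ is not. By Gaussian concentration, with probability at least $1-e^{-t}$, every perturbation $v$ satisfies
$$\|f(y+v)-\theta\|\le R_\sigma(f,\theta)^{1/2}+L\sigma\sqrt{2t}+L\|v\|.$$

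## 4. Examples and lower bounds

All lower bounds in this section hold for arbitrary $L$-Lipschitz estimators, whether or not they come from a penalty.

### 4.1. Setting of the examples

For $\tau>1$, let $p_\tau=\mathbb P(z_1>\tau)$ and $N_\tau=\lceil\tau/p_\tau\rceil$. Let $\pi_{\tau,a}$ be the uniform prior on the vectors $ae_1,\dots,ae_{N_\tau}$ in $\mathbb R^{N_\tau}$, where $e_i$ are the coordinate vectors.

Thresholding finds such a spike once $a$ is somewhat larger than $\tau$. An $L$-Lipschitz estimator cannot recover its full height until $a$ is about $\tau/\kappa$.

**Lemma 4.** *Let the noise level be one.*

*(a) Fix $r\in[\kappa,1]$ with $r>0$, and put $a=\tau/r$. As $\tau\to\infty$, uniformly over $L$-Lipschitz $f$,*
$$\int R_1(f,\theta)\,d\pi_{\tau,a}\ge a^2\{L^2(r-\kappa)^2-o(1)\}.$$

*(b) Fix $\eta>0$, and let $\delta_i(y)=y_i\mathbf 1\{y_i>(1+\eta)\tau\}$. For all sufficiently large $\tau$, all $a\ge0$ and all $i$,*
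$$R_1(\delta,ae_i)\le a^2\mathbf 1\{a\le(1+2\eta)\tau\}+2.$$

*Proof.* For (a), let $\theta=ae_\iota$ with $\iota$ uniform. Define an auxiliary vector $\bar y$ by
$$\bar y_\iota=\tau,\qquad \bar y_i=\min(z_i,\tau)\quad(i\ne\iota).$$
Given $\bar y$, the index $\iota$ is uniform on $S=\{i:\bar y_i=\tau\}$, since all indices in $S$ have the same likelihood.

The variable $|S|-1$ is binomial with parameters $N_\tau-1$ and $p_\tau$. Hence $\mathbb E|S|^{-1}\le1/(N_\tau p_\tau)\le1/\tau$, and
$$\mathbb E\|f(\bar y)-\theta\|^2\ge a^2(1-\mathbb E|S|^{-1})\ge a^2(1-1/\tau).$$

The bound $\mathbb P(z_1>\tau+t)\le p_\tau e^{-t^2/2}$ for $t\ge0$ gives $\mathbb E(z_1-\tau)_+^2\le2p_\tau$. Therefore
$$\mathbb E\|y-\bar y\|^2\le(a-\tau)^2+1+2\tau.$$
By the Lipschitz property and Minkowski's inequality,
$$\left(\mathbb E\|f(y)-\theta\|^2\right)^{1/2}\ge a\sqrt{1-1/\tau}-L\sqrt{(a-\tau)^2+1+2\tau}.$$
The right side divided by $a$ tends to $1-L(1-r)=L(r-\kappa)$.

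For (b), the zero coordinates contribute at most $N_\tau\mathbb E[z_1^2\mathbf 1\{z_1>(1+\eta)\tau\}]$. This tends to zero because $N_\tau=e^{\tau^2/2+o(\tau^2)}$.

The remaining coordinate contributes at most $1+a^2\mathbb P(a+z_1\le(1+\eta)\tau)$. If $a>(1+2\eta)\tau$, the last term is at most $a^2\mathbb P(z_1\ge\eta a/(1+2\eta))$. This tends to zero uniformly over such $a$. ∎

### 4.2. Sharpness of the constants

Integration by parts gives
$$P_-(L)=1+2L^2\int_\kappa^1(r-\kappa)^2\frac{dr}{r^3}.\tag{11}$$

**Theorem 4.** *Let $L>1$, and allow the dimension to vary.*

*(a) The factor $L/(L-1)$ in Theorem 1 cannot be lowered, even if the right side is multiplied by an arbitrary constant.*

*(b) The constant $P_+(L)$ in Theorem 3(b) cannot be replaced by a number below $P_-(L)$, even for cones.*

*(c) The constant $P_+(L)$ in Theorem 3(c) cannot be replaced by a number below $P_-(L)$.*

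*These statements remain true when $\mathcal C_L$ is enlarged to all $L$-Lipschitz maps.*

*Proof.* For (a), let $0<s<1/\kappa$. Choose $r\in(\kappa,1]$ and $\eta>0$ with $(1+2\eta)rs<1$, and put $a=\tau/r$. By Lemma 4(b) and a change of units, one estimator has risk at most $2s^2$ at every $ae_i$ when the noise level is $s$. By Lemma 4(a), the worst risk of every $L$-Lipschitz estimator on these points at noise level one tends to infinity with $\tau$.

For (b), fix an integer $J\ge1$ and put
$$r_j=\kappa^{j/J}\quad(0\le j\le J),\qquad c_0=1,\qquad c_j=r_j^{-2}-r_{j-1}^{-2}\quad(j\ge1).$$
Then $c_0+\dots+c_k=r_k^{-2}$. For large $A$, let $a_j=A\sqrt{c_j}$ and $\tau_j=r_ja_j$. In the product of the spaces $\mathbb R^{N_{\tau_j}}$, consider the cone
$$\Theta=\{t(a_0e_{i_0},\dots,a_Je_{i_J}):t\ge0,\ 1\le i_j\le N_{\tau_j}\}.$$

Apply the estimator of Lemma 4(b) in each block. Its risk is at most
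$$A^2t^2\sum_{j:\,t\le(1+2\eta)r_j}c_j+2(J+1)\le(1+2\eta)^2A^2+2(J+1).$$
Indeed, if the sum is nonempty and $k$ is its last index, then it equals $r_k^{-2}$ and $t\le(1+2\eta)r_k$. Since $\eta$ is arbitrary, $R_1^*(\Theta)\le(1+o(1))A^2$ as $A\to\infty$.

Now take $t=1$ and independent uniform indices. Conditional on the other blocks, the $j$th output block of an $L$-Lipschitz estimator is an $L$-Lipschitz function of the $j$th input block. By Lemma 4(a), its total Bayes risk is at least
$$A^2\left\{\sum_{j=0}^Jc_jL^2(r_j-\kappa)^2-o(1)\right\}.$$
The term $j=0$ equals one. As $J\to\infty$, the other terms form a Riemann–Stieltjes sum converging to the second term of (11). This proves (b).

For (c), take $\pi=\pi_{\tau,\tau}$ and $\sigma=\kappa$. For each $s\in(\kappa,1)$, Lemma 4 and a change of units give
$$\liminf_{\tau\to\infty}\frac{B^L_s(\pi)}{\tau^2}\ge L^2(s-\kappa)^2,\qquad \frac{B^*_s(\pi)}{\tau^2}\to0.$$
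For all $s$, we have $B_s^*(\pi)\le B_s^L(\pi)\le\tau^2$. Dominated convergence gives
$$\int_\kappa^\infty B^*_s(\pi)\frac{ds}{s^3}\le\left(\tfrac12+o(1)\right)\tau^2,$$
and Fatou's lemma gives
$$\int_\kappa^\infty\{B^L_s(\pi)-B^*_s(\pi)\}\frac{ds}{s^3}\ge\tau^2\left\{L^2\int_\kappa^1(s-\kappa)^2\frac{ds}{s^3}-o(1)\right\}.$$
Equation (11) now proves (c). In all three parts, we used only the Lipschitz property of the restricted estimators. ∎

The upper and lower constants have the expansions
$$P_+(L)=1+\sum_{j\ge1}\frac{2}{(j+1)L^j},\qquad P_-(L)=1+\sum_{j\ge1}\frac{2}{(j+2)L^j}.\tag{12}$$
Hence $P_+-P_-\le1/L$ and $P_+-1\le\frac32(P_--1)$. Some values follow, rounded outward.

| $L$ | 1.01 | 1.1 | 2 | 10 |
|---|---|---|---|---|
| Lower bound $P_-(L)$ | 7.39 | 3.60 | 1.54 | 1.07 |
| Upper bound $P_+(L)$ | 8.33 | 4.28 | 1.78 | 1.11 |

### 4.3. Comparison to convex estimators without scaling

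We finally fix the dimension and include $L=1$. Let $P_n(L)$ be the supremum of $R^L_1(\Theta)/R^*_1(\Theta)$ over star-shaped sets $\Theta\subset\mathbb R^n$ with more than one point.

**Theorem 5.** *For all $n\ge1$ and $L\ge1$, up to universal constant factors,*
$$P_n(L)\asymp\min\left\{n,\ 1+\log\frac L{L-1}\right\}.$$
*In particular, $P_n(1)\asymp n$.*

*Proof.* Theorem 3(b) and (12) give $P_n(L)\le1+2\log\{L/(L-1)\}$ for $L>1$.

For the other upper bound, let $d$ be the supremum of the distances from a center of $\Theta$ to its points. For every $0<\ell<\min(d,1)$, the set contains two points at distance $\ell$. Testing between them shows that
$$R_1^*(\Theta)\ge(\ell/2)^2\,\mathbb P(z_1>\ell/2)\ge\ell^2/16.$$
The constant estimator and the identity give $R^L_1(\Theta)\le\min(d^2,n)$. Hence $P_n(L)\le16n$.

For the lower bound, take the cone
$$\Theta=\{\theta:|\theta_{j+1}|=2|\theta_j|\text{ for }j<n\}.$$
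The estimator $\delta_j(y)=2^{j-n}|y_n|\operatorname{sign}(y_j)$ satisfies
$$|\delta_j(y)-\theta_j|\le2^{j-n}|z_n|+2|\theta_j|\mathbf 1\{y_j\theta_j\le0\}.$$
For $u>0$, we have $u^2\mathbb P(z_1>u)\le\min\{u^2/2,\,3/(2u^2)\}$. Along a geometric sequence of ratio two, the terms with $u\le1$ therefore sum to at most $2/3$, and the others to at most $2$. Thus
$$R_1^*(\Theta)\le2\cdot\tfrac43+8\cdot\tfrac83=24.$$

Now let $\theta_j=\pm2^j$ with independent uniform signs, and let $f$ be $L$-Lipschitz. Fix $j$ such that $a=2^j$ satisfies $(L-1)a\le1/2$. Conditional on the other coordinates, $f_j$ is an $L$-Lipschitz function $\psi$ of $y_j$. Its Bayes risk is
$$\tfrac12\mathbb E\left[\{a-\psi(a-z_1)\}^2+\{a+\psi(z_1-a)\}^2\right].$$
If $1\le z_1\le2$, the two quantities in braces have sum at least $2a-2L(a-z_1)\ge1$. This coordinate therefore contributes at least $\mathbb P(1\le z_1\le2)/4>1/30$.

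It follows that
$$P_n(L)\ge\frac1{720}\,\#\{1\le j\le n:2^{j+1}(L-1)\le1\}.$$
Together with $P_n(L)\ge1$, this proves the lower bound. ∎

On this cone, every convex penalty has worst risk at least $n/30$. With a scaling factor of $1.01$, a suitable convex penalty has worst risk below $200$ in every dimension.

## 5. Conclusions and future works

A convex penalty followed by one scalar expansion can replace an arbitrary Gaussian denoiser at a price that does not depend on the dimension. Measured in noise level, the price is exactly $L/(L-1)$. Measured by the minimax risk on star-shaped sets, or by the denoising loss of diffusion models, the worst-case price lies between $P_-(L)$ and $P_+(L)$. General $L$-Lipschitz denoisers obey the same lower bounds. Without expansion, the minimax price can be proportional to the dimension.

We have not determined the exact constant between $P_-(L)$ and $P_+(L)$. Also, Theorems 1–3 are existence results, and the penalty depends on the noise level and on the estimator being replaced. Property 1 is explicit, since it solves one strongly convex problem whose gradient is supplied by the given denoiser. An equally explicit construction with the logarithmic price would be useful, as would an extension of Theorem 2 to non-Gaussian noise.
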